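# Federated Sampling with a Dimension-Free Number of Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Wang, Lin and Song recently showed that the number of rounds in federated sampling can adapt to a heterogeneity metric $H$. Each round still carries $d$ real numbers, however similar the clients are. We show that heterogeneity can replace the dimension in the total communication. Suppose the local potentials are $m$-strongly convex with condition number $\kappa$, and let $\Lambda=G/m+H/m^2$, where $G$ measures the mismatch of the clients' mean gradients. Given shared randomness and unrestricted local computation, all clients can obtain the same posterior sample, within total variation $\epsilon$, in $\widetilde O(\kappa)$ rounds and with $\widetilde O(\kappa(1+\Lambda))$ bits per client in total. The hidden factors are polylogarithmic in $1/\epsilon$ and do not involve $d$. Each further relaxation time of a stationary Langevin trajectory costs $\widetilde O(\Lambda+\kappa)$ bits. We prove that $\Omega(\Lambda)$ bits are necessary, for one sample and per relaxation time. Locating the posterior mode needs $\Omega(d)$ bits even when $\Lambda=1$, so federated sampling can be arbitrarily cheaper than federated optimization.

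## 1 Introduction

In Bayesian federated learning, $N$ clients hold private potentials $f_1,\dots,f_N$ on $\mathbb R^d$ and wish to sample from
$$\pi\propto e^{-f},\qquad f=\sum_{c=1}^N w_cf_c,\qquad w_c>0,\quad \sum_cw_c=1 .$$
Communication is the scarce resource. Latency limits the number of rounds, and bandwidth limits the number of bits.

Recent progress has concentrated on rounds. Federated Langevin and Hamiltonian samplers reach Wasserstein error $\epsilon$ in about $(d/\epsilon^2)^{1/2}$ rounds [20, 24]. The adaptive federated Hamiltonian Monte Carlo (AFHMC) algorithm of Liang, Wang, Lin and Song [19] needs about $1+(H/\epsilon^2)^{1/3}$ rounds, up to a logarithm. Their metric $H$ records how fast the local gradients drift away from the global gradient along a stationary Hamiltonian trajectory. It is $O(d)$ in general and vanishes for identical clients.

The messages of AFHMC do not adapt in this way. Identical clients with a common random seed need no communication at all, yet nearly identical clients exchange whole vectors. This suggests a question: **is the total number of bits governed by the heterogeneity rather than by the dimension?**

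For optimization the answer is no, because even a slight disagreement can point in exponentially many directions. We prove that for sampling the answer is yes, and that polylogarithmically many rounds suffice at the same time. No public approximation of the posterior is assumed. The clients only need to be close to one another.

## 2 Related Works and Our Contributions

**Federated optimization.** Correcting a local objective by a global gradient underlies DANE [26] and SCAFFOLD [13]. Khaled and Jin [14] apply such a correction at a randomly selected client, as we do. Bit lower bounds of order $d$ for distributed convex optimization go back to Tsitsiklis and Luo [29].

**Bayesian federated learning.** Compressed Langevin methods [12, 28, 31] shorten individual messages, but their bounds on total communication grow with $d$. Hegazy et al. [10] construct quantizers with exactly Gaussian error and use that error as the Langevin noise. Isik et al. [11] send noisy updates at a cost close to their relative entropy from a reference law known to both sides, and apply this to federated Langevin dynamics. Their guarantee concerns one aggregation step. These two papers are the closest to our communication scheme, and we borrow the idea of letting the sampler's own noise pay for compression.

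**Parallel and low-query sampling.** Picard iteration gives samplers of polylogarithmic depth [2, 27, 32]. Distributed directly, they transmit polynomially many gradients per round. A recent algorithm [22] uses $d^{o(1)}$ gradient queries at constant accuracy and $\kappa=2$, which amounts to $d^{1+o(1)}$ real numbers per client.

**Channel simulation.** Braverman and Rao [4] showed that parties holding laws $P$ and $Q$ can agree on a sample of $P$ with about $\mathrm{KL}(P\|Q)$ bits. We use their protocol in a form based on the Poisson matching lemma [16, 17]. We also use linear sketches [1], modular encoding of nearby values [5, 21], and the principle of successive refinement [6]. None of these tools is new. The difficulty is to design a short sequence of messages that yields a highly accurate sample while the total relative entropy stays near $\Lambda$.

Our contributions are the following.

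1. We introduce a successively refined federated Langevin (SRFL) algorithm, which spends the Brownian noise of the dynamics over a geometric sequence of drift corrections.
2. Assuming only strong convexity and smoothness, we prove that it needs $\widetilde O(\kappa)$ rounds and $\widetilde O(\kappa(1+\Lambda))$ bits per client. Heterogeneity is measured only on average under $\pi$, and no initial point is supplied. We know of no earlier guarantee in which heterogeneity between clients replaces the dimension in the total communication.
3. We prove lower bounds for each of the two terms of $\Lambda$. They identify $H/m^2$, up to logarithms, as the worst-case price in bits of disagreement in curvature. They also separate sampling from optimization.

## 3 Motivation and Algorithm

Let the local potentials be $m$-strongly convex and $M$-smooth. We rescale space so that $m=1$ and $M=\kappa$, and write $g_c=\nabla f_c-\nabla f$. Our aim is to simulate the Langevin diffusion
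$$dZ_t=-\nabla f(Z_t)\,dt+\sqrt2\,dB_t. \tag{1}$$

A client in AFHMC follows the surrogate force $\nabla f_c(\theta)-\nabla f_c(\theta_0)+\nabla f(\theta_0)$. If the anchor $\theta_0$ is replaced by the whole previous trajectory, the correction can be repeated until the bias is negligible. Sending these corrections exactly would be very expensive.

Noisy corrections are much cheaper. Suppose the clients hold vectors within distance $r$ of each other. They can publish one of the vectors, or the average, with added noise $\mathcal N(0,sI)$, at a cost of roughly $r^2/s$ bits in any dimension. Here *publish* means that all clients learn the same realization. The added noise does no harm if it becomes part of $B$ in (1).

We therefore treat the variance of $B$ as a budget. Before level $k$, a fraction $s_k=4^{-k}$ is unspent, and the next correction uses three quarters of it. Each intermediate trajectory fills the unspent part with temporary noise. This keeps it at the temperature of $\pi$, where the heterogeneity is controlled.

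Consecutive trajectories on a window of length $\tau$ then differ by a perturbation of variance about $\tau s_k$ per coordinate. Its squared norm is of order $\tau s_kd$, but it changes $g_c$ by only about $\tau s_kH$ in mean square. The disagreement shrinks as fast as the available noise, so finer levels cost no more than coarse ones.

Below, all $V^k$ and $W^k$ are independent standard Brownian motions. Every gradient evaluated on $X^{-1}$ is read as zero.

> **Algorithm 1: Surrogate refinement on one window**
>
> **Input:** common point $x$, window length $\tau$, depth $K$. Set $Y^0\equiv0$.
>
> For $k=0,\dots,K$:
>
> 1. Draw a fresh public leader $\ell_k$ with $\mathbb P(\ell_k=c)=w_c$.
> 2. The leader publishes the solution on $[0,\tau]$ of
> $$dX^k=dY^k-[\nabla f_{\ell_k}(X^k)-\nabla f_{\ell_k}(X^{k-1})]\,dt+\sqrt{2s_k}\,dV^k,\qquad X^k_0=x. \tag{2}$$
> 3. If $k<K$, the clients jointly publish the path $Y^{k+1}$ given by $Y_0^{k+1}=0$ and
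> $$dY^{k+1}=dY^k-[\nabla f(X^k)-\nabla f(X^{k-1})]\,dt+\sqrt{2(s_k-s_{k+1})}\,dW^k. \tag{3}$$
>
> **Output:** the path $X^K$.

> **Algorithm 2: SRFL**
>
> **Input:** integers $T\ge0$ and $K_*\ge1$. Set $\tau=1/\lceil400\kappa\rceil$ and $S=8K_*+1+T$.
>
> 1. A client $c$ drawn from $w$ publishes $\theta_0\sim\pi_c\propto e^{-f_c}$.
> 2. For $j=0,\dots,S/\tau-1$, run Algorithm 1 from $\theta_{j\tau}$ with fresh randomness and depth $K_j=\min\{K_*,\lfloor j\tau/8\rfloor\}$. Its output defines $\theta$ on $[j\tau,(j+1)\tau]$.
>
> **Output:** $(\theta_t)_{S-T\le t\le S}$.

Two features handle the initial phase, when the trajectory may visit regions that are atypical for $\pi$. A fresh leader at each level makes the surrogate error mean zero, which preserves contraction. The slowly increasing depth avoids paying for precision before the trajectory is close to stationarity.

## 4 Convergence Analysis

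We use the two assumptions of [19].

**Assumption 4.1 (Strong convexity).** Every $f_c$ is $m$-strongly convex, with $m>0$.

**Assumption 4.2 (Smoothness).** Every $\nabla f_c$ is $M$-Lipschitz. We put $\kappa=M/m$.

The Hessians exist almost everywhere. Define
$$G=\sum_cw_c\,|\mathbb E_\pi\nabla f_c|^2,\qquad H=\sum_cw_c\,\mathbb E_\pi\|\nabla^2f_c-\nabla^2f\|_F^2 .$$
We call $G/m+H/m^2$ the *heterogeneity*. It is invariant under rescaling. Throughout, $\Lambda$ is a known upper bound on it.

Our first result controls both the error of SRFL and the disagreement that must be communicated. Within window $j$, set
$$D^k_c=g_c(X^k)-g_c(X^{k-1}),\qquad a_{j,k}=\mathbb E\int_0^\tau\Big(|D^k_{\ell_k}|^2+\sum_cw_c|D^k_c|^2\Big)dt .$$
The total disagreement relative to the available noise is
$$\mathcal E=\sum_j\sum_{k=0}^{K_j}4^ka_{j,k}.$$

**Theorem 4.3 (Convergence).** Under Assumptions 4.1–4.2 with $m=1$, Algorithm 2 satisfies
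$$\mathcal W_2^2(\mathrm{Law}(\theta_{j\tau}),\pi)\le\Lambda\,4^{-\min\{K_*,\,j\tau/8\}},\qquad \mathcal E\le110\,\Lambda\big(\kappa+(K_*+1)S\big).$$
Its output is within total variation $2^{-K_*}(\sqrt\Lambda+\sqrt{\mathcal E})$ of a stationary solution of (1) of length $T$.

**Remark 4.4.** The metric in [19] depends on the leapfrog stepsize. Our $H$ is its supremum over stepsizes, and also its limit as the stepsize tends to zero (Appendix C). The term $G$ is absent from [19] because the transmitted drift vectors remove it. One such exchange at a posterior draw reduces the expected heterogeneity to at most $2H/m^2$.

**Sketch of proof.** We compare $X^k$ with a stationary solution of (1) driven by the same noise. A Gaussian rotation argument bounds the change of $g_c$ between consecutive stationary solutions in terms of $H$. The remaining disagreement comes from the distance to stationarity. By co-coercivity, it can be charged to the decrease of that distance, and these charges telescope over the windows.

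We now specify the communication model. The clients are connected to a server that holds no data. All parties know $d,m,M,w,\Lambda$ and share random variables independent of the potentials. Local computation is unrestricted. In a round, each client sends the server a nonempty self-delimiting binary message and receives one. *Bits per client* means the total traffic, in both directions and over all rounds, divided by $N$.

An *$\epsilon$-sampler of horizon $T$* is a protocol in which every client outputs a path of length $T/m$. The outputs must admit a coupling with a stationary solution of (1) under which, with probability at least $1-\epsilon$, they all equal that solution. Horizon $0$ means one common sample. For $T\ge2$, time averages along the stationary path have variance no larger than averages of $T/2$ independent samples.

**Theorem 4.5 (Communication cost).** Let Assumptions 4.1–4.2 hold, with $w_c=1/N$. For an integer $T\ge0$ and $0<\epsilon\le1/2$, put
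$$L=\log\frac{2N\kappa(1+T)(1+\Lambda)}{\epsilon}.$$
There is an $\epsilon$-sampler of horizon $T$ that uses, in expectation,
$$O\big(\kappa(T+1)L^3\big)\ \text{ rounds}\qquad\text{and}\qquad O\big([\kappa\Lambda+(T+1)(\Lambda+\kappa)]\,L^5\big)\ \text{ bits per client}.$$
The constants are absolute. In particular, one sample costs $O(\kappa L^3)$ rounds and $O(\kappa(1+\Lambda)L^5)$ bits per client.

For unequal weights the same proof applies. The bit bound is multiplied by $1/(N\min_cw_c)$, and $1/\min_cw_c$ replaces $N$ in $L$.

**Theorem 4.6 (Lower bounds).** There is an absolute $c_0>0$ with the following property. Let $N$ be even, $w_c=1/N$, $M\ge3m$ and $\Lambda>0$. Consider quadratic instances that satisfy Assumptions 4.1–4.2 and have heterogeneity at most $\Lambda$. Measure cost by the worst-case expected number of bits per client.

1. If $d\ge(T+1)\Lambda$, every $0.1$-sampler of horizon $T$ costs at least $c_0(T+1)\Lambda-1$, even on instances with $H=0$.
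2. If $d\ge\max\{2,\Lambda/c_0\}$ and $d^2\ge(T+1)\Lambda$, the same bound holds on instances with $G=0$.
3. Every protocol in which each client finds $\arg\min f$ within distance $\frac16\sqrt{\Lambda/m}$, with probability at least $0.9$, costs at least $c_0d-1$.

Thus, in high dimension and at fixed $\kappa\ge3$, one sample costs $\widetilde\Theta(\Lambda)$ bits once $\Lambda$ exceeds a constant. When also $T,\Lambda\ge\kappa$, a trajectory costs $\widetilde\Theta(T\Lambda)$ bits, uniformly in $\kappa\ge3$. Part 2 extends up to order $d^2$ bits, so a preliminary exchange of $\widetilde O(d)$ bits cannot remove the $H$ term from the cost of long trajectories.

| Algorithm | Rounds | Total communication per client |
|---|---|---|
| VR-FALD [24], FA-HMC [20] | $(d/\epsilon^2)^{1/2}$ | $d\,(d/\epsilon^2)^{1/2}$ reals |
| AFHMC [19] | $1+(H/\epsilon^2)^{1/3}$ | $d\,(1+(H/\epsilon^2)^{1/3})$ reals |
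| Parallel Picard [32] | $\log(d/\epsilon^2)$ | $\mathrm{poly}(d/\epsilon)$ reals |
| Low-query sampler [22], constant $\epsilon$ | $d^{o(1)}$ | $d^{1+o(1)}$ reals |
| SRFL | $L^3$ | $(1+\Lambda)L^5$ bits |
| Lower bound | – | $\Omega(\Lambda)$ bits |

*Table 1. Cost of one sample for $m=1$ and fixed $\kappa$. The first two rows use Wasserstein error and omit logarithms, and the first also assumes Hessian smoothness. The other rows use total variation.*

## 5 Examples

**Gaussians with a common covariance.** Let $\pi_c=\mathcal N(\mu_c,\Sigma)$ and $\bar\mu=\sum_cw_c\mu_c$. Then $H=0$ and
$$G/m\le\kappa\sum_cw_c(\mu_c-\bar\mu)^\top\Sigma^{-1}(\mu_c-\bar\mu).$$
Suppose the right side and $\kappa$ are bounded. A common sample then costs $\mathrm{polylog}(N/\epsilon)$ bits in every dimension. The instances used for Theorem 4.6(3) have this form, so finding the mean can cost $\Omega(d)$ bits.

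**Overlapping datasets.** Let $f_c=F+h_c$, where $F$ is any smooth, $m$-strongly convex potential. Let $h_c$ be the logistic loss of $n$ further records whose features have norm at most one. Then $|\nabla h_c|\le n$ and $\|\nabla^2h_c\|_F\le n/4$, so we may take
$$\Lambda=\frac{n^2}{m}+\frac{n^2}{16m^2}.$$
Apart from $m$ and $M$, the cost does not depend on $F$. The protocol is not given $F$, and no client needs to know which of its records are shared.

## 6 Conclusions and Discussions

The metric $H$ was introduced to bound the bias of one integrator. Together with the mean mismatch $G$, it determines the worst-case bit complexity of well-conditioned, high-dimensional federated sampling up to logarithms. This complexity can be attained with polylogarithmically many rounds and polylogarithmic dependence on the accuracy.

**Limitations.** The result concerns communication only, and we report no experiments. Clients solve local diffusions exactly, and the search in Lemma B.3 has no polynomial running time bound. Shared randomness is not charged. The sample is delivered to the clients and not to the server. For a single sample, a factor $\kappa$ separates our upper and lower bounds. We do not claim that the dependence of the round count on $\kappa$ is optimal.

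# Appendix

## A Notations and standard facts

We take $m=1$ throughout. For a process $A$ on $[0,\tau]$ and a family $(A_c)$ of such processes, write
$$\|A\|^2=\mathbb E\int_0^\tau|A_t|^2dt,\qquad \|A_\bullet\|^2=\sum_cw_c\|A_c\|^2 .$$
Then $\|\int_0^\cdot A\|\le\tau\|A\|$. If $\ell\sim w$ is independent of the family, then $\|A_\ell\|=\|A_\bullet\|$.

The maps $g_c$ and $\nabla f_c-\nabla f_{c'}$ are $\kappa$-Lipschitz, because all Hessians lie between $I$ and $\kappa I$. Also $\sum_cw_cg_c=0$. All drifts below are Lipschitz in the state, so the equations have unique strong solutions with finite second moments.

We use the following facts. Here $\mathcal I(\mu\|\nu)=\mathbb E_\mu|\nabla\log(d\mu/d\nu)|^2$.

**(F1)** A $1$-strongly log-concave law $\nu$ satisfies [7, 23]
$$\mathrm{Var}_\nu F\le\mathbb E_\nu|\nabla F|^2,\qquad \mathcal W_2^2(\mu,\nu)\le\mathcal I(\mu\|\nu),\qquad \mathrm{KL}(\mu\|\nu)\le\mathcal W_2(\mu,\nu)\sqrt{\mathcal I(\mu\|\nu)}.$$
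Its stationary Langevin diffusion satisfies $\mathrm{Cov}(F(Z_0),F(Z_t))\le e^{-t}\,\mathrm{Var}_\nu F$.

**(F2)** If $f$ is convex and $Z$ solves (1), then $\mathrm{KL}(\mathrm{Law}(Z_t)\|\pi)\le\mathcal W_2^2(\mathrm{Law}(Z_0),\pi)/(4t)$ [3].

**(F3)** If $B$ is a Brownian motion for a filtration and $u$ is progressively measurable, then the law of $B+\int_0^\cdot u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure [8, 15].

**(F4)** Consider two diffusions with the same starting point and noise $\sigma\,dB$. Suppose their drifts $u,u'$ are continuous in time and uniformly Lipschitz in space. Then their laws $P,P'$ on a finite interval are equivalent, and $\mathrm{KL}(P\|P')=\frac1{2\sigma^2}\mathbb E_P\int|u-u'|^2$ [18].

**(F5)** If $\Delta=\nabla f_c(x)-\nabla f_c(y)$, then $\langle\Delta,x-y\rangle\ge\max\{|x-y|^2,|\Delta|^2/\kappa\}$ [9].

Since $\mathbb E_\pi\nabla f=0$, applying (F1) to each coordinate of $g_c$ gives
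$$\sum_cw_c\gamma_c^2\le G+H\le\Lambda,\qquad\text{where }\gamma_c^2:=\mathbb E_\pi|g_c|^2=\mathcal I(\pi\|\pi_c). \tag{4}$$
By (F1) for $\pi_c$, we also have $\mathcal W_2(\pi,\pi_c)\le\gamma_c$.

## B Proofs

### B.1 Main proofs

**Proof of Theorem 4.3.** Fix a window of depth $K$ and drop the index $j$. Let its starting point $x$ be coupled with $\tilde x\sim\pi$, the pair being independent of the window's randomness. Put
$$\rho=\kappa\tau\le1/400,\qquad \sigma_k=2^{-k}\sqrt{\tau\Lambda}.$$

*Step 1: the equation at each level.* Summing (3) over levels and substituting into (2) gives
$$
\begin{aligned}
dX^k&=[-\nabla f_{\ell_k}(X^k)+g_{\ell_k}(X^{k-1})]\,dt+\sqrt2\,dB^k\\
&=[-\nabla f(X^k)-D^k_{\ell_k}]\,dt+\sqrt2\,dB^k,
\end{aligned}\tag{5}
$$
where
$$B^k=\sum_{i<k}\sqrt{s_i-s_{i+1}}\,W^i+\sqrt{s_k}\,V^k.$$
Each $B^k$ is a standard Brownian motion, and $B^k,B^{k-1}$ have correlation $1-s_{k-1}$.

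Let $Z^k$ and $\tilde Z^k$ solve (1) with noise $B^k$, starting from $x$ and $\tilde x$ respectively. The leader $\ell_k$ is independent of the collection formed by $x$, $\tilde x$, $X^{k-1}$ and all the $Z^i,\tilde Z^i$. Define
$$q=\|\nabla f_\bullet(Z^k)-\nabla f_\bullet(\tilde Z^k)\|,\qquad \alpha_k=\|g_\bullet(Z^k)-g_\bullet(X^{k-1})\|.$$
The law of $(Z^k,\tilde Z^k)$ does not depend on $k$, so neither does $q$. Centering over $c$ decreases a second moment, so
$$\|g_\bullet(Z^k)-g_\bullet(\tilde Z^k)\|\le q.$$

*Step 2: disagreement between levels.* With $\ell=\ell_k$, equation (5) gives
$$\frac d{dt}(X^k-Z^k)=-[\nabla f_\ell(X^k)-\nabla f_\ell(Z^k)]+g_\ell(X^{k-1})-g_\ell(Z^k).$$
By monotonicity of $\nabla f_\ell$, we get $|X^k_t-Z^k_t|\le\int_0^t|g_\ell(X^{k-1})-g_\ell(Z^k)|$. Independence of $\ell$ then yields
$$\|X^k-Z^k\|\le\tau\alpha_k. \tag{6}$$
Since $|D^k_c|\le|g_c(Z^k)-g_c(X^{k-1})|+\kappa|X^k-Z^k|$, it follows that
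$$a_k\le2(1+\rho)^2\alpha_k^2. \tag{7}$$

By (4), $\alpha_0\le\sigma_0+q$. For $k\ge1$, integrating Lemma B.1 over the window gives
$$\|g_\bullet(\tilde Z^k)-g_\bullet(\tilde Z^{k-1})\|^2\le\tfrac52\tau^2s_{k-1}H\le10\tau\sigma_k^2 .$$
Apply the triangle inequality along $Z^k,\tilde Z^k,\tilde Z^{k-1},Z^{k-1},X^{k-1}$, using (6) for the last step. This gives
$$\alpha_k\le2q+\sqrt{10\tau}\,\sigma_k+\rho\,\alpha_{k-1}.$$
Since $\sqrt{10\tau}+2\rho\le1$ and $2+3\rho\le3$, induction shows
$$\alpha_k\le\sigma_k+3q. \tag{8}$$

*Step 3: contraction.* Now let $\ell=\ell_K$ and $z=X^K-\tilde Z^K$. Then $\dot z=-\Delta+\zeta$, where
$$\Delta=\nabla f_\ell(X^K)-\nabla f_\ell(\tilde Z^K),\qquad \zeta=g_\ell(X^{K-1})-g_\ell(\tilde Z^K).$$
Put $\Phi=\mathbb E\int_0^\tau\langle\Delta,z\rangle dt$. By (F5),
$$\|z\|^2\le\Phi,\qquad\|\Delta\|^2\le\kappa\Phi.$$
Independence of $\ell$, together with (6) and (8), gives
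$$q=\|\nabla f_\ell(Z^K)-\nabla f_\ell(\tilde Z^K)\|\le\|\Delta\|+\rho(\sigma_K+3q).$$
Hence $q\le1.01\|\Delta\|+0.01\sigma_K$, and so $\alpha_k\le1.03\sigma_k+3.03\|\Delta\|$ for $k\le K$. By (7),
$$a_k\le5\sigma_k^2+40\kappa\Phi. \tag{9}$$
Moreover $\|\zeta\|\le\alpha_K+q$. Therefore $A:=\|\Delta\|+\|\zeta\|$ satisfies
$$A^2\le(5.04\|\Delta\|+1.04\sigma_K)^2\le51\kappa\Phi+3\sigma_K^2,\qquad \|z-z_0\|\le\tau A .$$

The leader is independent of $(z_0,X^{K-1},\tilde Z^K)$, and $\sum_cw_cg_c=0$. Thus $\mathbb E\langle\zeta_t,z_0\rangle=0$ for every $t$, and
$$\mathbb E|z_\tau|^2=\mathbb E|z_0|^2-2\Phi+2\,\mathbb E\int_0^\tau\langle\zeta,z-z_0\rangle dt\le\mathbb E|z_0|^2-2\Phi+2\tau A^2 .$$
We also have
$$\tau\,\mathbb E|z_0|^2\le2\|z\|^2+2\|z-z_0\|^2\le2\Phi+2\tau^2A^2.$$
Use this to bound one of the two copies of $-\Phi$. The result is
$$\mathbb E|z_\tau|^2\le(1-\tau/2)\,\mathbb E|z_0|^2-\Phi+3\tau A^2.$$
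Since $153\rho\le1/2$, we conclude that
$$\mathbb E|z_\tau|^2+\tfrac12\Phi\le(1-\tau/2)\,\mathbb E|z_0|^2+9\tau^2\Lambda\,4^{-K}. \tag{10}$$

*Step 4: summing over windows.* Use $\tilde Z^K_\tau\sim\pi$ as the comparison point for the next window. Let $E_j$ be the mean squared distance at the start of window $j$, and let $\Phi_j$ be the value of $\Phi$ in that window. By (4), we can couple the initial points so that $E_0\le\sum_cw_c\gamma_c^2\le\Lambda$.

Put $\omega_j=4^{\min\{K_*,j\tau/8\}}$. Then
$$4^{K_j}\le\omega_{j+1}\le4^{\tau/8}\omega_j\le4.01\cdot4^{K_j},\qquad 4^{\tau/8}(1-\tau/2)\le1-\tau/4.$$
Multiplying (10) by $\omega_{j+1}$ gives
$$\omega_{j+1}E_{j+1}+\tfrac12\,4^{K_j}\Phi_j\le(1-\tau/4)\,\omega_jE_j+40\tau^2\Lambda. \tag{11}$$
As $40\tau\le1/4$, induction gives $\omega_jE_j\le\Lambda$. This is the Wasserstein bound.

Summing (11) over the $S/\tau$ windows gives $\sum_j4^{K_j}\Phi_j\le2\Lambda+80\tau S\Lambda$. By (9),
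$$\mathcal E\le5(K_*+1)S\Lambda+54\kappa\sum_j4^{K_j}\Phi_j\le110\,\Lambda\big(\kappa+(K_*+1)S\big).$$

*Step 5: total variation.* After time $8K_*$, every window has depth $K_*$. By (5), $\theta$ then solves (1) with an additional drift $-D$, and
$$\mathbb E\int_{8K_*}^S|D|^2dt\le4^{-K_*}\mathcal E.$$
Consider the filtration generated by $\theta_{8K_*}$, all later leaders, and all later Brownian motions up to the current time. The drift $D$ is adapted to it, and the concatenation of the $B^{K_*}$ is a Brownian motion for it.

Apply (F3) conditionally on $\theta_{8K_*}$, followed by the solution map of (1). The law of $\theta$ on $[8K_*,S]$ has relative entropy at most $4^{-K_*}\mathcal E/4$ from the exact diffusion with the same initial law. By (F2) and the Markov property, that diffusion restricted to $[8K_*+1,S]$ has relative entropy at most $4^{-K_*}\Lambda/4$ from the stationary one. Pinsker's inequality and the triangle inequality finish the proof. ∎

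**Proof of Theorem 4.5.** Take $K_*=\lceil CL\rceil$, with $C$ a large absolute constant, so that the total variation bound in Theorem 4.3 is at most $\epsilon/2$. We implement each publication using Lemmas B.3 and B.4, with a common parameter $b=O(L)$.

*The initial point.* Use Lemma B.3 with $P_c=\pi_c$. By Lemma B.2, the mean relative entropy is at most $8\kappa\Lambda$.

*Equation (2).* Condition on everything published so far, including $\ell=\ell_k$. Let $P_c$ be the law that $X^k-x-Y^k$ would have if $c$ were the leader. Client $c$ knows $P_c$. By (F4), it is equivalent to the law of $\sqrt{2s_k}\,V^k$, and
$$\mathrm{KL}(P_\ell\|P_c)=\frac1{4s_k}\,\mathbb E_{P_\ell}\int_0^\tau|D^k_\ell-D^k_c|^2dt .$$
Use Lemma B.3.

*Equation (3).* Put $\beta^2=s_k-s_{k+1}=\frac34s_k$. Client $c$ knows $\delta_c=\nabla f_c(X^k)-\nabla f_c(X^{k-1})$. With $\bar\delta=\sum_cw_c\delta_c$, we have $D^k_c=\delta_c-\bar\delta$.

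First publish $-\int_0^\cdot\delta_\ell+\beta W'$ by Lemma B.3, taking $P_c$ to be the law of $-\int_0^\cdot\delta_c+\beta W'$. The relative entropies are $\frac1{2\beta^2}\int_0^\tau|D^k_\ell-D^k_c|^2dt$.

Next apply Lemma B.4 to $v_c=(\mathbf 1_{c=\ell}-w_c)\delta_c/\beta$, whose sum is $v=D^k_\ell/\beta$. After multiplication by $\beta$, its ideal output is $\int_0^\cdot D^k_\ell+\beta W''$. The two outputs add up to
$$-\int_0^\cdot\bar\delta+\beta(W'+W''),$$
which has the law required by (3).

*Cost along the ideal algorithm.* The number of calls to the two lemmas is
$$J\le1+3(K_*+1)S/\tau=O(\kappa(T+L)L).$$
At level $k$ of window $j$, the expectations of $\frac1N\sum_c\mathrm{KL}(P_\ell\|P_c)$ and of $\int_0^\tau|v|^2dt$ are $O(4^ka_{j,k})$. Equal weights are used only to identify $\frac1N\sum_c$ with $\sum_cw_c$, here and for the initial point. The expected bit costs per client therefore sum to at most
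$$\bar B=O\big(b^3[J+\Lambda(\kappa+(K_*+1)S)]\big)=O\big([\kappa\Lambda+(T+1)(\Lambda+\kappa)]L^5\big).$$
By Jensen's inequality, each call takes $O(L)$ expected rounds. The total is at most $\bar R=O(JL)=O(\kappa(T+1)L^3)$.

*Errors.* Couple the protocol with Algorithm 2, call by call. Say that a call *errs* if some client's result differs from the ideal one. If no earlier call has erred, a call errs with conditional probability at most $2N2^{-b}$, unless it is an aggregation with $\int_0^\tau|v|^2dt>4^b$. By Markov's inequality, the probability of any error is at most
$$2NJ2^{-b}+\tfrac43\mathcal E\,4^{-b}.$$
A suitable $b=O(L)$ makes this at most $\epsilon/8$.

The calls up to and including the first error start from ideal states. Their expected costs are thus at most $\bar B$ and $\bar R$. The server, which knows the length of each message in advance, aborts before exceeding $8\bar B/\epsilon$ bits per client or $8\bar R/\epsilon$ rounds. An abort in an otherwise error-free run has probability at most $\epsilon/4$. The total expected costs are at most $2\bar B$ and $2\bar R$. The total failure probability is at most $\epsilon/2+\epsilon/8+\epsilon/4<\epsilon$. ∎

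**Proof of Theorem 4.6.** Give half of the clients the potential $|x|^2$. Give the others $|x|^2+2\eta\langle v,\psi(x)\rangle$, where $v\in\{\pm1\}^p$ and $\eta^2p=\Lambda/2$. Then $f=|x|^2+\eta\langle v,\psi\rangle$. We use two families.

- *Family 1.* Take $p=d$, $\psi(x)=x$ and $v$ uniform. Then $G=\Lambda/2$ and $H=0$.
- *Family 2.* Take $p=d(d-1)/2$ and $\psi(x)=(x_ix_j)_{i<j}$. Let $\mathbf V$ be the symmetric matrix with zero diagonal and upper entries $v$. For uniform $v$, the bound $\|\mathbf V\|_{\rm op}\le C\sqrt d$ holds with probability at least $1/2$ [30]. Condition $v$ on this event. For small $c_0$ we have $2\eta\|\mathbf V\|_{\rm op}\le1$, so all Hessians lie between $I$ and $3I$. Here $G=0$ and $H=\Lambda$.

*The output is correlated with $v$.* In both families,
$$-\langle v,\mathbb E_\pi\psi\rangle\ge\frac{\eta p}5,\quad |\mathbb E_\pi\psi|^2\le\frac{\eta^2p}4,\quad \mathbb E_\pi|\nabla\langle v,\psi\rangle|^2\le\frac{4p}3,\quad \sum_i\mathbb E_\pi|\nabla\psi_i|^2\le\frac{4p}3. \tag{12}$$
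In Family 1 this follows from $\pi=\mathcal N(-\eta v/2,I/2)$. In Family 2, $\pi$ is centered with covariance
$$\Sigma=(2I+\eta\mathbf V)^{-1}=\tfrac12I-\tfrac\eta2\mathbf V\Sigma,\qquad \tfrac25I\preceq\Sigma\preceq\tfrac23I.$$
The first quantity in (12) equals $\frac\eta4\mathrm{tr}(\mathbf V^2\Sigma)$, and the second is at most $\frac{\eta^2}8\|\mathbf V\Sigma\|_F^2$. The last two equal $\mathrm{tr}(\mathbf V^2\Sigma)$ and $(d-1)\,\mathrm{tr}\,\Sigma$. Since $\|\mathbf V\|_F^2=2p$, the bounds follow.

Put $T'=T+1$ and $\lambda=\eta^2pT'=\Lambda T'/2$. We may assume $\lambda\ge2\cdot10^5$, since otherwise the claims are vacuous for small $c_0$. The hypotheses on $d$ give $\eta^2T'\le4$.

Let $\Psi$ be the time average of $\psi$ along a path, or its single value when $T=0$. For a stationary path, (F1) bounds the variance of the time average of $F$ by
$$\min\{1,2/T\}\,\mathrm{Var}_\pi F\le\frac3{T'}\,\mathbb E_\pi|\nabla F|^2.$$
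Thus (12) gives $\mathrm{Var}\langle v,\Psi\rangle\le4p/T'$ and $\mathbb E|\Psi|^2\le5p/T'$. By Chebyshev's and Markov's inequalities, with probability at least $0.9$ we have both $-\langle v,\Psi\rangle\ge\eta p/10$ and $|\Psi|^2\le100p/T'$. These imply
$$\Psi\ne0\quad\text{and}\quad-\langle v,\Psi\rangle\ge\frac{\sqrt\lambda}{100}\,|\Psi|. \tag{13}$$
So each client's output in a $0.1$-sampler satisfies (13) with probability at least $0.8$.

*Counting transcripts.* Consider a client with potential $|x|^2$, and fix the public randomness and its private randomness. Its output is now a function of the bit string on its link. There are fewer than $2^{B+1}$ strings of length at most $B$. By Hoeffding's inequality, a fixed output satisfies (13) with probability at most $2e^{-\lambda/20000}$ over $v$. The factor $2$ accounts for the conditioning in Family 2. Hence
$$0.8\le2^{B+2}e^{-\lambda/20000}+\mathbb P(\text{the link carries more than }B\text{ bits}).$$
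For $B=\lambda/20000\ge10$, the first term on the right is below $0.3$. The link therefore carries at least $B/2$ bits in expectation. Summing over these $N/2$ clients proves parts 1 and 2.

For part 3, use Family 1 with arbitrary $d$. The minimizer is $-\eta v/2$, of norm $\sqrt{\Lambda/8}$. A point $y$ within $\sqrt\Lambda/6$ of it is within half that norm, so
$$y\ne0,\qquad-\langle v,y\rangle\ge\tfrac{\sqrt3}2\sqrt d\,|y|.$$
For fixed $y$, this has probability at most $e^{-3d/8}$ over $v$. The same count with $B=d/4$ proves the claim. ∎

### B.2 Ideal process

The next lemma uses the Gaussian rotation argument of Maurey and Pisier [25].

**Lemma B.1.** Let $Z,Z'$ solve (1) from the same point $\tilde x\sim\pi$. Suppose their driving Brownian motions are independent of $\tilde x$ and jointly Brownian with correlation $1-s$, where $0\le s\le1$. For every Lipschitz $g:\mathbb R^d\to\mathbb R^d$,
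$$\mathbb E|g(Z_t)-g(Z'_t)|^2\le5st\;\mathbb E_\pi\|\nabla g\|_F^2 .$$

*Proof.* First suppose that $f$ and $g$ are smooth. For independent Brownian motions $B,\hat B$, put
$$B^\phi=\cos\phi\,B+\sin\phi\,\hat B,\qquad \hat B^\phi=-\sin\phi\,B+\cos\phi\,\hat B.$$
For each $\phi$ these are again independent Brownian motions. Let $Z^\phi$ solve (1) from $\tilde x$ with noise $B^\phi$. We may take $(Z,Z')=(Z^0,Z^{\phi_0})$, where $\phi_0=\arccos(1-s)$ satisfies $\phi_0^2\le\frac52s$.

The derivative $U=\partial_\phi Z^\phi$ solves
$$dU=-\nabla^2f(Z^\phi)\,U\,dt+\sqrt2\,d\hat B^\phi,\qquad U_0=0.$$
Condition on $(\tilde x,B^\phi)$. The propagator of this linear equation is then deterministic, and it has norm at most one because $\nabla^2f\succeq0$. So $U_t$ is conditionally a centered Gaussian with covariance at most $2tI$. Since $Z^\phi_t\sim\pi$,
$$\mathbb E|\partial_\phi\, g(Z^\phi_t)|^2\le2t\,\mathbb E_\pi\|\nabla g\|_F^2.$$
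Integrate over $[0,\phi_0]$ and apply the Cauchy–Schwarz inequality.

In general, convolve $f$ and $g$ with a symmetric mollifier of vanishing width. Then $f$, $\nabla f$ and $g$ are approximated uniformly, and $\nabla g$ boundedly and almost everywhere. The ratio of the invariant densities tends uniformly to one, and the solutions converge by Grönwall's inequality. Both sides of the inequality pass to the limit. ∎

**Lemma B.2.** $\sum_{c,c'}w_cw_{c'}\mathrm{KL}(\pi_c\|\pi_{c'})\le8\kappa\Lambda$.

*Proof.* We have $\mathcal W_2(\pi_c,\pi_{c'})\le\gamma_c+\gamma_{c'}$. Couple $\pi_c$ optimally with $\pi$. Since $g_c-g_{c'}$ is $\kappa$-Lipschitz,
$$\sqrt{\mathcal I(\pi_c\|\pi_{c'})}=\|g_c-g_{c'}\|_{L^2(\pi_c)}\le\gamma_c+\gamma_{c'}+\kappa\gamma_c\le2\kappa(\gamma_c+\gamma_{c'}).$$
By (F1), $\mathrm{KL}(\pi_c\|\pi_{c'})\le4\kappa(\gamma_c^2+\gamma_{c'}^2)$. Now use (4). ∎

### B.3 Communication lemmas

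In this subsection, $b\ge\log_2(2N)$ is an integer. The first lemma is a version of the Braverman–Rao protocol [4] for general spaces and several receivers.

**Lemma B.3 (Broadcast).** Let $\nu$ be a public $\sigma$-finite measure on a Polish space. Each client $c$ knows a probability measure $P_c$ equivalent to $\nu$, and $\ell$ is public. Put $\mathsf k=\frac1N\sum_c\mathrm{KL}(P_\ell\|P_c)$. There is a protocol in which client $\ell$ obtains $Z\sim P_\ell$, and all clients obtain $Z$ except with probability $2N2^{-b}$. In expectation it uses $O(b+\mathsf k)$ bits per client and $O(\log(2N(1+\mathsf k)))$ rounds.

*Proof.* Take a public Poisson process $(z_i,t_i)$ of intensity $\nu\otimes\mathrm{Leb}_{[0,\infty)}$. Client $c$ orders its points by increasing $t_i/(dP_c/d\nu)(z_i)$. Let $i^*$ index the leader's first point, let $Z=z_{i^*}$, and let $R_c$ be the rank of that point in client $c$'s order. By [16, Definition 1 and Lemma 3],
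$$Z\sim P_\ell,\qquad\mathbb E[R_c\mid Z]\le1+\frac{dP_\ell}{dP_c}(Z).$$
Using $\log(1+u)=\log u+\log(1+1/u)$ and Jensen's inequality twice, we obtain
$$\mathbb E\log R_c\le\mathrm{KL}(P_\ell\|P_c)+\log2 .$$

Attach to each point an independent public infinite string of fair bits. At stage $r=0,1,\dots$, put $n_r=2^rb$. The leader sends the first $2n_r$ bits of the string of $i^*$, and the server forwards them to the undecided clients. Each of these looks for a match among its first $2^{n_r}$ points. If there is one, it outputs the first match and reports that it has decided. The protocol ends when all clients have decided.

A given client makes a false match with probability at most $\sum_r2^{n_r}2^{-2n_r}\le2\cdot2^{-b}$. It decides no later than the first stage with $n_r\ge\log_2R_c$, so it receives $O(b+\log R_c)$ string bits. The leader sends no more string bits than the busiest receiver gets.

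There are $O(\log(2+\sum_c\log R_c))$ stages, each taking two rounds. Jensen's inequality gives the round bound. Control messages add $O(1)$ bits per client per round, which is absorbed in $O(b+\mathsf k)$. ∎

For $v\in L^2([0,\tau];\mathbb R^d)$, write $|v|_2$ for its norm. Let $\mathcal N_v$ be the law of $W+\int_0^\cdot v$, where $W$ is a standard Brownian motion.

**Lemma B.4 (Aggregation).** Client $c$ holds $v_c\in L^2([0,\tau];\mathbb R^d)$, and $v=\sum_cv_c$. There is a two-round protocol in which all clients output the same path, using $O(b^3(1+|v|_2^2))$ expected bits per client. If $|v|_2\le2^b$, the law of the output is within total variation $2^{-b}$ of $\mathcal N_v$.

*Proof.* Let $C$ be a large absolute integer. For a public Brownian motion $\xi$, put
$$\xi(v)=\int_0^\tau\langle v,d\xi\rangle\sim\mathcal N(0,|v|_2^2).$$
Suppose each client sends $\xi(v_c)$ modulo $Q$, rounded to a multiple of $Q2^{-h}/N$. This takes $h+\lceil\log_2N\rceil$ bits. By adding the messages, the server learns $\xi(v)$ modulo $Q$ within $Q2^{-h}$, however large the individual $v_c$ are.

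*Round 1: estimating the norm.* For each $r\in\{1,2,4,\dots,2^{b+5}\}$, make $Cb$ independent measurements with modulus $r$ and error at most $r/100$. Call a measurement a hit if it lies within $r/8$ of $r\mathbb Z$.

If $|v|_2\le r/32$, a hit has probability at least $0.9$. If $|v|_2\ge r$, the density of $\xi(v)/r$ modulo one is at most $1.01$, so a hit has probability at most $0.3$.

The server announces the least $r$ for which at least half of the measurements are hits, or $r=1$ if there is none. If $|v|_2\le2^b$, Hoeffding's inequality and a union bound give
$$|v|_2\le r\le64(1+|v|_2)$$
except with probability $2^{-4b}$. Since $r\le2^{b+5}$ always, $\mathbb Er^2=O(1+|v|_2^2)$. This last bound also holds trivially when $|v|_2>2^b$. The round costs $O(b^3)$ bits per client.

*Round 2: rejection sampling.* Put $n=Cbr^2$ and $u=v/\sqrt n$. Carry out the following procedure $n$ times, independently and in parallel.

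Draw $Cb$ public Brownian candidates $\xi$. For each one, the server measures $\xi(u)$ modulo $2$ within $2^{-Cb}$, takes the representative $y\in[-1,1)$, and accepts with probability $A(\xi)=e^{y-1}$. It announces the index of the first accepted candidate, or index $1$ if none is accepted.

The output is $n^{-1/2}$ times the sum of the $n$ selected paths. This round costs $O(nb^2)=O(b^3r^2)$ bits per client.

Suppose $r\ge|v|_2$, so that $|u|_2^2\le1/(Cb)$. Put $A^*(\xi)=e^{\xi(u)-1}$. By the Cameron–Martin formula, $\mathcal N_u$ has density $A^*/\mathbb EA^*$ with respect to Wiener measure, and $\mathbb EA^*\ge e^{-1}$. An accepted candidate has density $A/\mathbb EA$.

On the event $|\xi(u)|\le1/2$, we have $|A-A^*|\le2^{-Cb}$. The complementary event has probability at most $2e^{-Cb/8}$. By Cauchy–Schwarz,
$$\mathbb E|A-A^*|=O(e^{-Cb/16}).$$
Since $A\ge e^{-2}$, all candidates are rejected with probability at most $(1-e^{-2})^{Cb}$. Each selected path is therefore within total variation $O(e^{-Cb/16})$ of $\mathcal N_u$.

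There are $n\le Cb\,2^{2b+10}$ selected paths, so their joint error is at most $2^{-b-1}$ for large $C$. The normalized sum of $n$ independent draws from $\mathcal N_u$ has law $\mathcal N_v$. Adding the failure probability of Round 1 proves the lemma. ∎

## C Study of the heterogeneity metric

### C.1 Relation to the metric of AFHMC

Let $(\theta(t),p(t))$ be the Hamiltonian flow of $f$ started from $\pi\otimes\mathcal N(0,I)$. The metric of [19], for stepsize $\eta$ and $K$ leapfrog steps, is $\max_{1\le i\le K}H_{i\eta}$, where
$$H_t=t^{-2}\sum_cw_c\,\mathbb E|g_c(\theta(t))-g_c(\theta(0))|^2 .$$
The flow preserves its initial law. By Rademacher's and Fubini's theorems, almost surely $g_c$ is differentiable at $\theta(s)$ for almost every $s$. Hence
$$g_c(\theta(t))-g_c(\theta(0))=\int_0^t\nabla g_c(\theta(s))\,p(s)\,ds.$$
Jensen's inequality and stationarity give $H_t\le H$.

As $t\to0$, the difference quotient converges almost surely to $\nabla g_c(\theta(0))p(0)$. Fatou's lemma gives $\liminf_{t\to0}H_t\ge H$. Therefore
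$$H=\sup_{t>0}H_t=\lim_{t\to0}H_t .$$

### C.2 Effect of one drift correction

Fix a point $y$ and replace each $f_c$ by $f_c-\langle g_c(y),\cdot\rangle$. This requires one exchange of gradient vectors, as in AFHMC. It leaves $f$, $m$, $M$ and $H$ unchanged, and turns $G$ into
$$\sum_cw_c\,|g_c(y)-\mathbb E_\pi g_c|^2.$$
For $y\sim\pi$, the Poincaré inequality bounds the expectation of this quantity by $H/m$ in the original units. The expected heterogeneity after the correction is thus at most $2H/m^2$, as stated in Remark 4.4.
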